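# Exponential Worst-Case Negativity of Partial Information Decompositions with a Target Chain Rule and Re-encoding Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthias, Makkeh, Wibral and Gutknecht proved that a Partial Information Decomposition (PID) with a target chain rule and re-encoding invariance must have a negative atom. We determine, up to an absolute constant, how much negativity these two properties force. For $n\ge2$ sources with unrestricted finite alphabets, the smallest achievable worst-case total magnitude of the negative atoms is $\Theta(2^{n/2})$ times the mutual information being decomposed. For two sources the exact factor is $1/4$. The lower bound already holds for targets consisting of one fair bit, and it needs invariance only under swapping target components. The same order, and the same two-source factor, hold for PIDs defined only on non-degenerate Gaussian vectors of arbitrary dimension. We also show that, on finite alphabets, a pairwise redundancy with these two properties is identically zero if it vanishes whenever one of its sources is independent of the target.

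## 1 Introduction

Partial Information Decomposition divides the information that several sources carry about a target into redundant, unique and synergistic atoms [2, 3]. Shannon's quantities do not determine the atoms, so further principles are needed. Inconsistency results tell us which principles can be combined.

Early results of this kind are due to Bertschinger et al. [4], Rauh et al. [5], and Finn and Lizier [6]. Matthias et al. [1] showed that three properties of mutual information itself cannot all pass to the atoms: non-negativity, the target chain rule, and invariance under re-encoding. Liardi et al. [7] showed that the chain rule also conflicts with their formulation of the Williams–Beer axioms. Gutknecht [8] proved that non-negativity conflicts with a chain rule in the sources when $n\ge3$.

These theorems exclude exact non-negativity, but they leave room for a compromise. One might keep the chain rule and invariance, as the measures of [6, 9] do, and hope that the negative atoms stay moderate compared with the information being decomposed.

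Our main theorem rules this out in the worst case. For every PID with these two properties there is a distribution, with a one-bit target, whose negative atoms have total magnitude at least a constant times $2^{n/2}$ bits. With twenty sources, more than 170 negative bits are unavoidable. A matching construction shows that the order $2^{n/2}$ is optimal. Both bounds carry over to Gaussian vectors, which addresses the question in [1] of whether a restriction to continuous distributions avoids the conflict.

A second theorem strengthens the variant in [1] that replaces non-negativity by two boundary conditions on redundancy. Together with the chain rule and invariance, the first of these conditions already forces all pairwise redundancies to vanish.

## 2 Background

We use the framework of [1, 3]. The sources $\mathbf S=(S_1,\dots,S_n)$ and the target $T$ have arbitrary finite alphabets, except in Section 5. For $\mathbf a\subseteq[n]$ we write $I(\mathbf a;T)=I((S_i)_{i\in\mathbf a};T)$, measured in bits.

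### 2.1 Partial Information Decomposition

A *parthood distribution* is a monotone function $f:\mathcal P([n])\to\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. These functions form the set $\mathcal B_n$. For $v\in\mathbb R^{\mathcal B_n}$ put
$$\sigma_{\mathbf a}(v)=\sum_f f(\mathbf a)\,v(f),\qquad \|v\|_1=\sum_f|v(f)|.$$

**Definition 1 (PID).** A PID assigns to every joint distribution of $(\mathbf S,T)$ a vector of atoms $\Pi(T)=(\Pi(f;T))_{f\in\mathcal B_n}$ such that
$$\sigma_{\mathbf a}(\Pi(T))=I(\mathbf a;T)\quad\text{for all }\mathbf a\subseteq[n].\tag{2.1}$$

The conditional atoms $\Pi(T\mid Z)$ are obtained by evaluating $\Pi$ on the law of $(\mathbf S,T)$ given $Z=z$ and averaging over $z$. We assume no continuity, no additivity and no symmetry among the sources.

### 2.2 Redundant Information

Let $\alpha$ be a non-empty antichain of non-empty subsets of $[n]$. The *redundancy* $I_\cap(\alpha;T)$ is the sum of the atoms with $f(\mathbf a)=1$ for all $\mathbf a\in\alpha$. Antichains are ordered by $\alpha\preceq\beta$ if every member of $\beta$ contains a member of $\alpha$. By Möbius inversion, any assignment of redundancies with $I_\cap(\{\mathbf a\};T)=I(\mathbf a;T)$ comes from exactly one PID, whose atoms are fixed linear combinations of the redundancies [2, 3].

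## 3 Candidate Properties

**Property 1 (Target Chain Rule, TCR).** For all $T_1,T_2$, we have $\Pi((T_1,T_2))=\Pi(T_1)+\Pi(T_2\mid T_1)$.

By linearity, this is equivalent to the same rule for redundant information [1].

**Property 2 (Re-encoding Invariance, REI).** The atoms do not change when a bijection is applied to a source or to the target.

For finite alphabets, our lower bound uses only the following special case.

**Property 3 (Swap Invariance, SI).** For all $T_1,T_2$, we have $\Pi((T_1,T_2))=\Pi((T_2,T_1))$.

Local positivity (**LP**) asks that all atoms be non-negative. We relax it by a parameter $c\ge0$.

**Property 4 (Bounded Negativity, BN($c$)).** For every joint distribution,
$$\sum_f\max\{0,-\Pi(f;T)\}\le c\,I(\mathbf S;T).$$

We call the left-hand side the *negative mass*. The case $c=0$ is **LP**. Since the atoms sum to $I(\mathbf S;T)$, **BN**($c$) is equivalent to
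$$\|\Pi(T)\|_1\le(1+2c)\,I(\mathbf S;T).\tag{3.1}$$

**Property 5 (No Information, No Redundancy, NR($\alpha$)).** If $I(\mathbf a;T)=0$ for some $\mathbf a\in\alpha$, then $I_\cap(\alpha;T)=0$.

For $\alpha=\{\{i\},\{j\}\}$ this is the property **NR** of [1], restricted to that pair.

## 4 Inconsistency Results

We first write the atoms as increments of a potential (Section 4.1). We then construct systems on which these increments can be averaged into a linear map (Section 4.2). The main theorem follows by testing this map on random signs (Section 4.3). Section 4.4 contains the second theorem, and Section 4.5 compares both with earlier work.

### 4.1 Potentials

For a source distribution $p$, let $F(p)=\Pi(\mathbf S)$ be the vector of atoms when the target is a copy of all the sources. Let $p_t$ be the law of $\mathbf S$ given $T=t$. The next identity parallels $I(\mathbf S;T)=H(\mathbf S)-H(\mathbf S\mid T)$. The measures of [6, 9] are built as differences of a similar form.

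**Lemma 1.** *Under **TCR** and **SI**,*
$$\Pi(T)=F(p)-\sum_t p(t)F(p_t)+\Pi(T\mid\mathbf S).$$

*Proof.* Expanding $\Pi((T,\mathbf S))=\Pi((\mathbf S,T))$ gives $\Pi(T)+\Pi(\mathbf S\mid T)=\Pi(\mathbf S)+\Pi(T\mid\mathbf S)$. By definition, $\Pi(\mathbf S\mid T)=\sum_tp(t)F(p_t)$. ∎

Let $X=X_1\oplus\dots\oplus X_n$ be a sum of non-zero finite-dimensional vector spaces over a field $\mathbb F$. For a subspace $V\subseteq X$, let $V_{\mathbf a}$ be its projection onto $X_{\mathbf a}=\bigoplus_{i\in\mathbf a}X_i$.

**Definition 2 ($K$-potential).** A $K$-potential on $X$ is a map $\Phi$ from the subspaces of $X$ to $\mathbb R^{\mathcal B_n}$ with two properties.

- **(P1)** $\Phi(\gamma V)=\Phi(V)$ for all $\gamma\in GL(X_1)\times\dots\times GL(X_n)$.
- **(P2)** If $V'\subset V$ has codimension one, then $\Delta=\Phi(V)-\Phi(V')$ satisfies $\|\Delta\|_1\le K$ and $\sigma_{\mathbf a}(\Delta)=\dim V_{\mathbf a}-\dim V'_{\mathbf a}$ for all $\mathbf a$.

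Call $(\mathbf S,T)$ a *one-bit scheme* if $T$ is a fair bit, $I(\mathbf S;T)=1$, and $I(\mathbf a;T)\in\{0,1\}$ for all $\mathbf a$. These are the perfect secret sharing schemes for one bit. Rauh [10] proposed such schemes as test cases for PID.

**Lemma 2.** *Suppose that a PID satisfies **TCR** and **SI**, and that $\|\Pi(T)\|_1\le K$ on all one-bit schemes. Then every $X$ over $\mathbb F_2$ carries a $K$-potential.*

*Proof.* Let $\Gamma$ be the product of the permutation groups of the sets $X_i$. Let $\bar F(p)$ be the mean of $F(\gamma p)$ over $\gamma\in\Gamma$, and write $\bar F(V)$ when $p$ is uniform on $V$. Let $\theta$ be the mean of $\Pi$ over all point masses on $X\times\{0,1\}$. Define
$$\Phi(V)=\bar F(V)+\theta\dim V.$$
This satisfies (P1).

Given $V'\subset V$ of codimension one, let $\mathbf S$ be uniform on $V$, and let $T$ indicate the event $\mathbf S\notin V'$. Then $I(\mathbf a;T)=\dim V_{\mathbf a}-\dim V'_{\mathbf a}\in\{0,1\}$. So $(\gamma\mathbf S,T)$ is a one-bit scheme with these mutual informations for every $\gamma\in\Gamma$.

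Apply Lemma 1 to $(\gamma\mathbf S,T)$ and average over $\gamma$. Both conditional laws of $\mathbf S$ are uniform on translates of $V'$, and translations belong to $\Gamma$. The last term of Lemma 1 averages to $\theta$, because $\Gamma$ is transitive on $X$ and $T$ is fair. The mean atom vector is therefore
$$\bar F(V)-\bar F(V')+\theta=\Phi(V)-\Phi(V').$$
Now (P2) follows from (2.1) and convexity of the norm. ∎

### 4.2 Linearization

Fix families $\mathcal F_1,\dots,\mathcal F_M$ of non-empty proper subsets of $[n]$, such that no member of one family is contained in a member of another. Fix also a finite non-empty set $\mathcal K$ of integers. For $k\in\mathcal K$ and $\mathbf k=(k_1,\dots,k_M)\in\mathcal K^M$, put
$$Q_{jk}=\{\mathbf a\in\mathcal F_j:|\mathbf a|=k\},\qquad Q=\bigcup_{j,k}Q_{jk},\qquad Q(\mathbf k)=\bigcup_jQ_{jk_j}.$$
Thus $Q(\mathbf k)$ is the antichain obtained by selecting one layer from each family.

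**Lemma 3 (Linearization).** *Suppose that, over some field $\mathbb F$, every $X$ carries a $K$-potential. Then there are vectors $m_{\mathbf k}$ $(\mathbf k\in\mathcal K^M)$ and $u_{\mathbf a}$ $(\mathbf a\in Q)$ in $\mathbb R^{\mathcal B_n}$ such that*

*(i) $\sigma_{[n]}(m_{\mathbf k})=1$, $\sigma_{\mathbf a}(u_{\mathbf a})=\frac12$, and $\sigma_{\mathbf b}(u_{\mathbf a})=0$ if $\mathbf b\subsetneq\mathbf a$ or $\mathbf b=[n]$;*

*(ii) $\big\|m_{\mathbf k}+\sum_{\mathbf a\in Q(\mathbf k)}\xi_{\mathbf a}u_{\mathbf a}\big\|_1\le K$ for all $\mathbf k$ and all signs $\xi_{\mathbf a}=\pm1$.*

The proof builds sources that hold many secrets and reveals the secrets one at a time. Each secret is described by a vector of zeros and ones. Up to re-encoding, the state that remains depends only on the sum of these vectors.

*Proof.* **Step 1: The sources.** Adjoin a new symbol to each layer, $\Lambda_{jk}=Q_{jk}\cup\{z_{jk}\}$, and let $\Lambda$ be the union of these disjoint cells. For each member of $Q^+=Q\cup\{[n]\}$ define a set of hidden coordinates:
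$$H_{\mathbf a}=\{\mathbf a\}\cup\bigcup_{k'>k}\Lambda_{jk'}\quad(\mathbf a\in Q_{jk}),\qquad H_{[n]}=\emptyset.$$
For arbitrary $\mathbf b\subseteq[n]$, let $H_{\mathbf b}$ be the intersection of the $H_{\mathbf a}$ with $\mathbf a\in Q^+$ and $\mathbf a\subseteq\mathbf b$. An empty intersection equals $\Lambda$.

If $\mathbf a'\in Q$ is a proper subset of $\mathbf a\in Q_{jk}$, then $\mathbf a'\in\mathcal F_j$ and $|\mathbf a'|<k$. Hence $H_{\mathbf a'}\supseteq\Lambda_{jk}\cup H_{\mathbf a}$. It follows that the two definitions agree on $Q^+$, and that
$$z_{jk}\in H_{\mathbf b}\quad\text{whenever }\mathbf b\subsetneq\mathbf a\in Q_{jk}.\tag{4.1}$$

Fix $\rho\ge1$ and let $E=(\mathbb F^\Lambda)^\rho$. For $H\subseteq\Lambda$, let $E(H)$ consist of the vectors supported on $H$ in each of the $\rho$ copies. Put
$$X_i=\bigoplus_{\mathbf a\in Q^+:\ i\in\mathbf a}E/E(H_{\mathbf a}),$$
write elements of $X$ as $s=(s_{\mathbf a,i})$, and let $\Phi$ be a $K$-potential on $X$. For a subspace $U\subseteq E$ define
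$$V(U)=\Big\{s:\ \text{there is }w\in U\text{ with }\sum_{i\in\mathbf a}s_{\mathbf a,i}=w+E(H_{\mathbf a})\text{ for all }\mathbf a\in Q^+\Big\}.$$
In words, each $\mathbf a$ holds additive shares, as in [11], of the coordinates of $w$ that are not hidden from it.

Consider the projection onto $X_{\mathbf b}$. If $\mathbf a\not\subseteq\mathbf b$, the visible shares of $\mathbf a$ are unconstrained, since one share is missing. If $\mathbf a\subseteq\mathbf b$, only their sum is constrained. Jointly, these sums range over the image of $U$ under a linear map with kernel $U\cap E(H_{\mathbf b})$. Therefore
$$\dim V(U)_{\mathbf b}=d_{\mathbf b}+\dim U-\dim\big(U\cap E(H_{\mathbf b})\big),\tag{4.2}$$
where $d_{\mathbf b}$ does not depend on $U$.

**Step 2: The state depends only on a sum.** A *pattern of type $\mathbf k$* is a vector $x\in\{0,1\}^\Lambda$ that equals $1$ at $z_{1k_1},\dots,z_{Mk_M}$, is arbitrary on $Q(\mathbf k)$, and vanishes elsewhere. Let $x^\perp\subset\mathbb F^\Lambda$ be the kernel of the linear form with coefficients $x$. To a list of patterns $x_1,\dots,x_r$ of any types, with $r\le\rho$, associate
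$$U=x_1^\perp\oplus\dots\oplus x_r^\perp\oplus(\mathbb F^\Lambda)^{\rho-r},\qquad y=x_1+\dots+x_r\in\mathbb Z^\Lambda.$$
We claim that $\Phi(V(U))$ depends only on $y$.

Put $U^{jk}=U\cap E(\Lambda_{jk})$ and $U^{\mathbf a}=U\cap E(\{\mathbf a\})$. The spaces $U^{jk}$ are linearly independent subspaces of $U$. The spaces $U^{\mathbf a}$ with $\mathbf a\in Q_{jk}$ are linearly independent subspaces of $U^{jk}$. All their dimensions are determined by $y$:
$$\dim U^{\mathbf a}=\rho-y(\mathbf a),\qquad\dim U^{jk}=\rho|\Lambda_{jk}|-y(z_{jk}),\qquad\dim U=\rho|\Lambda|-\sum_ky(z_{1k}).$$
For fixed $j$, a pattern is non-zero on only one cell $\Lambda_{jk}$. Checking each of the $\rho$ copies separately therefore gives
$$U\cap E(H_{\mathbf a})=U^{\mathbf a}\oplus\bigoplus_{k'>k}U^{jk'}\qquad(\mathbf a\in Q_{jk}).\tag{4.3}$$

Let $\tilde U$ come from another list with the same sum. Choose bases of the $U^{\mathbf a}$, extend them to bases of the $U^{jk}$, and extend these to a basis of $U$. Do the same for $\tilde U$. Matching the bases gives an isomorphism $\phi:U\to\tilde U$. By (4.3), it maps $U\cap E(H_{\mathbf a})$ onto $\tilde U\cap E(H_{\mathbf a})$ for each $\mathbf a\in Q^+$.

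Hence $w+E(H_{\mathbf a})\mapsto\phi(w)+E(H_{\mathbf a})$, for $w\in U$, is well defined and injective. Extend it to an automorphism $\phi_{\mathbf a}$ of $E/E(H_{\mathbf a})$. Applying $\phi_{\mathbf a}$ to every share $s_{\mathbf a,i}$ defines an element of $\prod_iGL(X_i)$ that maps $V(U)$ onto $V(\tilde U)$. By (P1) the claim holds, and we write $\Psi(y)=\Phi(V(U))$.

**Step 3: The increments.** If $r<\rho$, appending a pattern $x$ replaces one copy of $\mathbb F^\Lambda$ in $U$ by $x^\perp$. By (4.2), this lowers $\dim V(U)_{\mathbf b}$ by
$$f_x(\mathbf b)=\begin{cases}1&\text{if }x\text{ vanishes on }H_{\mathbf b},\\0&\text{otherwise.}\end{cases}$$
Since $f_x([n])=1$, (P2) applies. The vector $\Delta=\Psi(y)-\Psi(y+x)$ thus satisfies
$$\|\Delta\|_1\le K,\qquad\sigma_{\mathbf b}(\Delta)=f_x(\mathbf b)\ \text{ for all }\mathbf b.\tag{4.4}$$
If $x$ has type $\mathbf k$ and $\mathbf a\in Q(\mathbf k)$, then the definition of $H_{\mathbf a}$ and (4.1) give
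$$f_x(\mathbf a)=1-x(\mathbf a),\qquad f_x(\mathbf b)=0\ \text{ for }\mathbf b\subsetneq\mathbf a.\tag{4.5}$$

**Step 4: Averaging.** Let $P$ be the number of patterns, let $R\ge1$ be an integer, and take $\rho=2RP$. Choose a multiplicity $\nu_x$ for each pattern, independently and uniformly from $\{0,\dots,R-1\}$. With $y=\sum_x\nu_xx$, define
$$L_R(x)=\mathbb E\,[\Psi(y)-\Psi(y+x)].$$
These vectors satisfy (4.4). Along a subsequence $R\to\infty$ they converge to vectors $L(x)$ that also satisfy (4.4).

Fix patterns $x_1,\dots,x_r$ and let $R\ge r$. Shifting the multiplicities by a total of at most $r$ changes their law by at most $r/R$ in total variation. Telescoping and (4.4) therefore give
$$\Big\|\mathbb E\,[\Psi(y)-\Psi(y+x_1+\dots+x_r)]-\sum_{i=1}^rL_R(x_i)\Big\|_1\le\frac{2Kr^2}{R}.$$
So $\sum_iL(x_i)$ depends only on $\sum_ix_i$. That is, $L$ respects every integer linear relation among patterns. Since patterns are integer vectors, these relations span all real ones. Hence $L$ extends to a linear map on $\mathbb R^\Lambda$.

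Let $m_{\mathbf k}$ be the mean of $L(x)$ over the patterns of type $\mathbf k$. Let $u_{\mathbf a}=-\frac12L(\delta_{\mathbf a})$, where $\delta_{\mathbf a}$ is the unit vector at $\mathbf a$. The pattern of type $\mathbf k$ with $x(\mathbf a)=(1-\xi_{\mathbf a})/2$ has
$$L(x)=m_{\mathbf k}+\sum_{\mathbf a\in Q(\mathbf k)}\xi_{\mathbf a}u_{\mathbf a}.$$
Now (4.4) gives (ii) and $\sigma_{[n]}(m_{\mathbf k})=1$. The rest of (i) follows from (4.4) and (4.5) by comparing two patterns that differ only at $\mathbf a$. ∎

Step 4 is a discrete form of the averaging that turns Lipschitz liftings of Banach spaces into linear ones [12].

### 4.3 Incompatibility of Bounded Negativity, Target Chain Rule, and Re-encoding Invariance

From now on, the symbols $\xi$ denote independent uniform signs. Put
$$N=\binom n{\lfloor n/2\rfloor},\qquad\lambda_n=\mathbb E|\xi_0+\dots+\xi_N|=\frac{N+1}{2^N}\binom N{\lfloor N/2\rfloor},\qquad\kappa_n=\max\Big\{\lambda_n,\frac{2^{n/2}}{68}\Big\}.$$
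For $n\ge2$ we have $\kappa_n\ge\lambda_2=3/2$. The case $c=0$ of the following theorem is therefore the main theorem of [1].

**Theorem 1 (Inconsistency of BN, TCR, and REI).** *Let $n\ge2$ and $0\le c<(\kappa_n-1)/2$. No PID of $n$ sources satisfies **BN**($c$), **TCR** and **REI**.*

*Proof.* Suppose that a PID satisfies the three properties, and put $K=1+2c$. By (3.1) and Lemma 2, Lemma 3 applies. We show that its conclusion forces $K\ge\kappa_n$.

**Step 1: The middle layer gives $K\ge\lambda_n$.** Take $M=1$ and $\mathcal K=\{\lfloor n/2\rfloor\}$, and let $\mathcal F_1$ be that whole layer. We obtain one vector $m$ and $N$ vectors $u_{\mathbf a}$. By (i),
$$\|m\|_1\ge1,\qquad\|u_{\mathbf a}\|_1\ge\sum_f(2f(\mathbf a)-1)u_{\mathbf a}(f)=1.$$
The function $(t_0,\dots,t_N)\mapsto\mathbb E|\sum_it_i\xi_i|$ is convex and invariant under permutations and sign changes. Averaging over permutations shows that it is at least $\frac{\lambda_n}{N+1}\sum_i|t_i|$. Applying this to each coordinate $f$ gives
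$$K\ge\mathbb E\Big\|\xi_0m+\sum_{\mathbf a}\xi_{\mathbf a}u_{\mathbf a}\Big\|_1\ge\frac{\lambda_n}{N+1}\Big(\|m\|_1+\sum_{\mathbf a}\|u_{\mathbf a}\|_1\Big)\ge\lambda_n.$$
This bound has order $2^{n/2}n^{-1/4}$. The next two steps remove the factor $n^{-1/4}$ by using many layers.

**Step 2: A bound for random layers.** For general families, put $h=|\mathcal K|$ and $q=\max_{j,k}|Q_{jk}|$. We prove
$$K\ge\frac{|Q|}{2\sqrt2\,\sqrt{h^2q+hN}}.\tag{4.6}$$

For $f\in\mathcal B_n$ and $\mathbf a\ne\emptyset$, define
$$w_f(\mathbf a)=f(\mathbf a)-\frac1{|\mathbf a|}\sum_{i\in\mathbf a}f(\mathbf a\setminus\{i\})\in[0,1].$$
Let $\bar f_k$ be the mean of $f$ over the sets of size $k$. It increases from $0$ to $1$, and double counting gives
$$\sum_{\mathbf a\neq\emptyset}w_f(\mathbf a)=\sum_{k=1}^n\binom nk(\bar f_k-\bar f_{k-1})\le N.\tag{4.7}$$
Moreover, (i) implies
$$\sum_fw_f(\mathbf a)\,u_{\mathbf a}(f)=\tfrac12\qquad(\mathbf a\in Q).\tag{4.8}$$

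Choose $\mathbf k$ uniformly from $\mathcal K^M$, and put $Y_f=\sum_{\mathbf a\in Q(\mathbf k)}w_f(\mathbf a)$. We use Khintchine's inequality in the form $\mathbb E|\sum t_i\xi_i|\ge(\frac12\sum t_i^2)^{1/2}$ for real $t_i$ [13]. Adding a constant to a symmetric random variable cannot lower its expected absolute value. So, for fixed $\mathbf k$,
$$\mathbb E_\xi\Big|m_{\mathbf k}(f)+\sum_{\mathbf a\in Q(\mathbf k)}\xi_{\mathbf a}u_{\mathbf a}(f)\Big|\ge\Big(\frac12\sum_{\mathbf a\in Q(\mathbf k)}u_{\mathbf a}(f)^2\Big)^{1/2}\ge\sum_{\mathbf a\in Q(\mathbf k)}\frac{|u_{\mathbf a}(f)|\,w_f(\mathbf a)}{\sqrt{2Y_f}}.\tag{4.9}$$
The last inequality uses Cauchy–Schwarz and $w_f^2\le w_f$. Terms with $w_f(\mathbf a)=0$ are omitted.

A given $\mathbf a\in Q$ lies in $Q(\mathbf k)$ with probability $1/h$. This event fixes one coordinate of $\mathbf k$, whose layer contributes at most $q$ to $Y_f$. The other coordinates remain uniform, so by (4.7) they contribute at most $N/h$ in expectation. Jensen's inequality gives
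$$\mathbb E\big[Y_f^{-1/2}\mid\mathbf a\in Q(\mathbf k)\big]\ge(q+N/h)^{-1/2}.$$
Average (4.9) over $\mathbf k$ and sum over $f$. By (ii),
$$K\ge\frac1{h\sqrt{2(q+N/h)}}\sum_{\mathbf a\in Q}\sum_f|u_{\mathbf a}(f)|\,w_f(\mathbf a).$$
By (4.8) the double sum is at least $|Q|/2$, which proves (4.6).

**Step 3: Choosing the families.** We use, up to complementation, a case of the cross-Sperner construction of Behague et al. [14]. Let $b\ge1$ be the largest integer with $b2^b\le n$, and put $M=2^b$. Then $b\le n/2$ and $n<(b+1)2^{b+1}\le2M^2$.

Choose $M$ disjoint blocks of size $b$ in $[n]$. Let $\mathcal F_j$ consist of the sets that contain block $j$ and do not contain any other block. These families meet the requirements of Section 4.2. Together they contain a fraction $(1-1/M)^{M-1}\ge1/e$ of all subsets.

Let $\mathcal K$ be the set of integers $k$ with $|k-n/2|<\frac32\sqrt n$. Then $h\le3\sqrt n+1\le4\sqrt n$. By Chebyshev's inequality, at most $1/9$ of all subsets have size outside $\mathcal K$. Hence
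$$|Q|\ge(1/e-1/9)\,2^n>2^n/4.$$
Every member of $Q_{jk}$ contains block $j$. The standard estimate $\binom\ell{\lfloor \ell/2\rfloor}\le2^\ell/\sqrt \ell$ therefore gives
$$N\le\frac{2^n}{\sqrt n},\qquad q\le\frac{2^{n-b}}{\sqrt{n-b}}\le\frac{2^{n+1}}n.$$
Thus $h^2q+hN\le36\cdot2^n$, and (4.6) yields $K\ge2^{n/2}/(48\sqrt2)>2^{n/2}/68$. With Step 1 this gives $K\ge\kappa_n$, a contradiction. ∎

The PID entered the proof only through Lemma 2. We have therefore also proved the following stronger statement.

**Proposition 1.** *Let a PID of $n\ge2$ sources satisfy **TCR** and **SI**. For every $c<(\kappa_n-1)/2$, there is a one-bit scheme on which its negative mass exceeds $c$ bits.*

We next show that the order of growth cannot be improved.

**Proposition 2 (Sharpness).** *For every $n\ge2$, some PID satisfies **TCR**, **REI** and **BN**($c$) with $c=(\sqrt{2^n-1}-1)/2$. For $n=2$ one can take $c=1/4$.*

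*Proof.* Put $d=2^n-1$. Regard each $f\in\mathcal B_n$, and also $v=(I(\mathbf a;T))_{\mathbf a\ne\emptyset}$, as a vector in $\mathbb R^d$. A PID that is a fixed linear function of $v$ inherits **TCR** and **REI** from mutual information. Moreover,
$$v=\int_0^{I(\mathbf S;T)}\mathbf 1[v>t]\,dt,$$
and the integrand is a parthood distribution. So it suffices to verify (3.1) for the linear function at the points $v=f$.

The set $\mathcal B_n$ spans $\mathbb R^d$, because the indicators of $\{\mathbf b:\mathbf b\supseteq\mathbf a\}$, $\mathbf a\neq\emptyset$, form a triangular basis. Choose a probability distribution $\mu$ on $\mathcal B_n$ that maximizes the determinant of $G=\sum_g\mu(g)gg^\top$. Then $G$ is invertible. The derivative of $\ln\det((1-t)G+tff^\top)$ at $t=0$ is non-positive, so $f^\top G^{-1}f\le d$ for all $f$. Define
$$\Pi(g;T)=\mu(g)\,g^\top G^{-1}v.$$
Then $\sum_g\Pi(g;T)g=v$, which is (2.1). At $v=f$, Cauchy–Schwarz gives $\|\Pi\|_1\le(f^\top G^{-1}f)^{1/2}\le\sqrt d$.

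For $n=2$, take instead the redundancy
$$\tfrac12I(S_1;T)+\tfrac12I(S_2;T)-\tfrac14I(S_1,S_2;T).$$
At each of the four points $v=f$, the atoms are $\frac34,\frac14,\frac14,-\frac14$ in some order, so their norm is $3/2$. ∎

The choice of $\mu$ is the optimal design of Kiefer and Wolfowitz [15]. The bound $\sqrt d$ corresponds to the Kadets–Snobar bound on projection constants [16]. Likewise, $\lambda_n$ is Grünbaum's value for the projection constant of $\ell_1^{N+1}$ [17].

**Corollary 1.** *Let $c_n^*$ be the infimum of all $c$ for which some PID of $n$ sources satisfies **BN**($c$), **TCR** and **REI**. Then $c_2^*=1/4$, and for all $n\ge2$,*
$$\frac{2^{n/2}}{408}\le\frac{\kappa_n-1}2\le c_n^*\le\frac{\sqrt{2^n-1}-1}2.$$

The first inequality holds because $\kappa_n\ge3/2$ implies $(\kappa_n-1)/2\ge\kappa_n/6$. Table 1 lists some values.

| $n$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
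| lower bound on $c_n^*$ | 0.25 | 0.25 | 0.85 | 5.8 | 170.9 |
| upper bound on $c_n^*$ | 0.25 | 0.83 | 2.29 | 15.5 | 511.5 |

*Table 1. Worst-case negative mass per bit of mutual information for an optimal PID with **TCR** and **REI**.*

### 4.4 Collapse of Redundant Information

Lemma 1 also constrains a single redundancy term, with no assumption on the size of the atoms. Write $\bigcap\alpha$ for the set of sources common to all members of $\alpha$.

**Theorem 2 (Collapse under NR, TCR, and REI).** *Let a PID satisfy **TCR**, **REI** and **NR**($\alpha$) for some antichain $\alpha$. Then $I_\cap(\alpha;T)$ is unchanged when all sources outside $\bigcap\alpha$ are replaced by independent uniform noise. If $\bigcap\alpha=\emptyset$, then $I_\cap(\alpha;T)=0$ for every distribution. With **SI** in place of **REI**, both conclusions hold for the mean of $I_\cap(\alpha;T)$ over all permutations of the source alphabets.*

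*Proof.* It suffices to prove the last statement, since under **REI** the mean equals the value. Fix the source alphabets, and let $\Gamma$ be the product of their permutation groups. Let $F_\alpha(p)$ be the value of $I_\cap(\alpha;\mathbf S)$ under $p$, and let $\bar F_\alpha(p)$ be the mean of $F_\alpha(\gamma p)$ over $\Gamma$. Constant sources carry no information, so **NR**($\alpha$) gives $I_\cap(\alpha;T\mid\mathbf S)=0$. Lemma 1 becomes
$$I_\cap(\alpha;T)=F_\alpha(p)-\sum_tp(t)F_\alpha(p_t).\tag{4.10}$$

Let $D_{\mathbf a}p$ be the product of the marginal of $p$ on $\mathbf a$ with the uniform law on the other sources. Fix $\mathbf a\in\alpha$. Independently of $\mathbf S\sim p$, choose $\gamma$ uniformly among the elements of $\Gamma$ that act trivially on the sources in $\mathbf a$.

Consider the sources $\gamma\mathbf S$ with target $\gamma$. These sources have law $D_{\mathbf a}p$, and the collection $\mathbf a$ is independent of the target. By **NR**($\alpha$) and (4.10),
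$$F_\alpha(D_{\mathbf a}p)=\mathbb E_\gamma F_\alpha(\gamma p).$$
Since $D_{\mathbf a}$ commutes with $\Gamma$, averaging over all relabelings of $p$ gives $\bar F_\alpha(D_{\mathbf a}p)=\bar F_\alpha(p)$.

Now $D_{\mathbf a}D_{\mathbf b}=D_{\mathbf a\cap\mathbf b}$, so $\bar F_\alpha(p)=\bar F_\alpha(D_{\bigcap\alpha}\,p)$ for every $p$. Inserting this into the mean of (4.10) over $\Gamma$ proves the first conclusion. If $\bigcap\alpha=\emptyset$, then $\bar F_\alpha$ is constant and that mean is zero. ∎

Recall that redundancy is *lattice monotone* if $\alpha\preceq\beta$ implies $I_\cap(\alpha;T)\le I_\cap(\beta;T)$.

**Corollary 2.** *The only non-negative, lattice monotone redundancy with **TCR** and **REI** is $I_\cap(\alpha;T)=I(\bigcap\alpha;T)$.*

*Proof.* This formula has the four properties, since $\alpha\preceq\beta$ implies $\bigcap\alpha\subseteq\bigcap\beta$. Conversely, non-negativity and monotonicity give
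$$I(\textstyle\bigcap\alpha;T)\le I_\cap(\alpha;T)\le I(\mathbf a;T)\qquad(\mathbf a\in\alpha).$$
In particular **NR**($\alpha$) holds. By Theorem 2 we may replace the sources outside $\bigcap\alpha$ by noise, and then the two bounds coincide. ∎

### 4.5 Relation to Earlier Inconsistency Results

The counterexample of [1], which also appears in [6], uses two sources and ignores the others. It therefore gives no growth in $n$. Theorem 1 starts from the same idea of chaining through a target in two orders, but applies it to exponentially many collections of sources at once.

Matthias et al. also prove that **TCR**, **SI** and **NR** conflict with their property **FR**, by which two sources that each determine the target share $H(T)$. Theorem 2 contains this result. Under **FR**, two copies of a fair target bit have redundancy $1$ in every relabeling, whereas the mean must be $0$. Under **REI**, the theorem replaces **FR** by the bare requirement that the pairwise redundancy be non-zero on some distribution.

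The axioms used by Liardi et al. [7] imply **NR**. Their monotonicity axiom also has an equality case, which gives two copies of a fair target bit one bit of redundancy. For swap-invariant measures, Theorem 2 therefore covers that incompatibility too. The measure in Corollary 2 violates this equality case.

## 5 Generality beyond Discrete Distributions

A *Gaussian PID* satisfies Definition 1 on the class of jointly Gaussian $(\mathbf S,T)$ with positive definite covariance. Here the sources and the target are vectors of arbitrary finite dimension. The class is closed under conditioning on part of the target. We require **TCR** and **BN**($c$) only within this class, and **REI** only for invertible affine maps.

**Theorem 3.** *Theorem 1, Proposition 2 and Corollary 1 hold for Gaussian PIDs, with the same constants.*

*Proof.* See the Appendix. ∎

## 6 Discussion

The atoms of a PID always add up to the mutual information. Under **TCR** and **REI**, there are systems in which this sum is one bit while its positive and negative parts are both exponentially large in $n$. This applies in particular to $R_{\min}$ [6] and $I_\cap^{sx}$ [9], which have both properties [1].

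The results have three limitations. First, they are worst-case statements. The proof lets the source alphabets, or the Gaussian dimensions, grow without bound, so it gives no bound for binary or scalar sources. Second, it bounds the total negative mass, which may be spread over many small atoms. Third, we have determined $c_n^*$ exactly only for $n=2$.

**Local positivity.** Negative atoms have been interpreted as misinformation [6, 9]. By Proposition 1, such an interpretation must account for exponentially many bits of misinformation about a single bit. It must do so in systems where every collection of sources knows either all of the target or nothing about it.

**Target chain rule.** The PID of Proposition 2 is a fixed linear function of the mutual informations. Using finer features of the distribution can therefore improve the worst-case negativity by at most a constant factor.

**Re-encoding invariance.** On finite alphabets, allowing the atoms to depend on the labels of the sources does not help, because **SI** suffices for the lower bound. If **SI** is dropped as well, the chained PID of [1] satisfies **TCR** with no negative atoms. The whole exponential cost thus arises from asking that the order of chaining be irrelevant.

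## 7 Conclusion

For a PID with a target chain rule and re-encoding invariance, the optimal worst-case negative mass is $\Theta(2^{n/2})$ per bit of mutual information, and exactly $1/4$ for two sources. This holds on unrestricted finite alphabets and on Gaussian vectors of unrestricted dimension. It remains open to find the exact value for $n\ge3$, and to determine the growth when the source alphabets are bounded.

## Appendix: Proof of Theorem 3

The construction in Proposition 2 uses only mutual informations, so it applies unchanged. For the lower bound, let a Gaussian PID satisfy the three properties, and put $K=1+2c$. We construct a $K$-potential on every real space $X=\bigoplus_i\mathbb R^{d_i}$. Lemma 3 and the three steps in the proof of Theorem 1 then give $K\ge\kappa_n$. Inequalities between matrices refer to the positive semidefinite order.

**Step 1: Atoms as a function of two covariances.** Given $\Sigma\ge\Sigma'>0$, choose a matrix $B$ with $B^\top B=\Sigma'^{-1}-\Sigma^{-1}$. Let $\mathbf S\sim\mathcal N(0,\Sigma)$ and $T=B\mathbf S+Z$, with $Z$ standard normal and independent of $\mathbf S$. The covariance of $\mathbf S$ given $T$ is $\Sigma'$. Put $\omega(\Sigma,\Sigma')=\Pi(T)$.

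This does not depend on the choice of $B$. Appending zero rows to $B$ appends pure noise to $T$, which changes nothing by **TCR** and (3.1). Two choices with equally many rows differ by an orthogonal matrix on the left, which changes nothing by **REI**.

Stacking two such matrices and applying **TCR** gives
$$\omega(\Sigma,\Sigma'')=\omega(\Sigma,\Sigma')+\omega(\Sigma',\Sigma'')\qquad(\Sigma\ge\Sigma'\ge\Sigma''>0).\tag{A.1}$$
Here the conditional means are removed by translations, using **REI**. If $\Sigma[\mathbf a]$ denotes the principal block belonging to $X_{\mathbf a}$, then (2.1) and (3.1) give
$$\sigma_{\mathbf a}(\omega(\Sigma,\Sigma'))=\frac12\log\frac{\det\Sigma[\mathbf a]}{\det\Sigma'[\mathbf a]},\qquad\|\omega(\Sigma,\Sigma')\|_1\le\frac K2\log\frac{\det\Sigma}{\det\Sigma'}.\tag{A.2}$$

By (A.1), the vector $\Omega(\Sigma)=\omega(\Sigma,\delta\,\mathrm{Id})-\omega(\mathrm{Id},\delta\,\mathrm{Id})$ is the same for all sufficiently small $\delta>0$. It satisfies $\omega(\Sigma,\Sigma')=\Omega(\Sigma)-\Omega(\Sigma')$. If $C^{-1}\Sigma\le\Sigma'\le C\Sigma$, then comparing both matrices with $C^{-1}\Sigma$ in (A.2) gives
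$$\|\Omega(\Sigma)-\Omega(\Sigma')\|_1\le2K\dim X\,\log C.\tag{A.3}$$

**Step 2: The small-noise limit.** Let $P_V$ be the orthogonal projection onto a subspace $V$. For $0<\varepsilon\le\frac12$ put
$$\Sigma_V=P_V+\varepsilon^2\mathrm{Id},\qquad\Phi_\varepsilon(V)=\frac{\omega(\Sigma_V,\varepsilon^2\mathrm{Id})}{\log(1/\varepsilon)}.$$
By (A.2), these vectors are uniformly bounded. By Tychonoff's theorem, $\Phi_\varepsilon$ converges pointwise to some $\Phi$ along a subnet with $\varepsilon\to0$.

The block $P_V[\mathbf a]$ has rank $\dim V_{\mathbf a}$. Hence
$$\tfrac12\log\det\Sigma_V[\mathbf a]=(\dim V_{\mathbf a}-\dim X_{\mathbf a})\log(1/\varepsilon)+O(1).$$
For $V'\subset V$ we have $\Sigma_V\ge\Sigma_{V'}$, so (A.1) and (A.2) give (P2) in the limit.

Finally, let $\gamma\in\prod_iGL(X_i)$. By **REI**,
$$\omega(\Sigma_V,\varepsilon^2\mathrm{Id})=\omega(\gamma\Sigma_V\gamma^\top,\varepsilon^2\gamma\gamma^\top).$$
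The matrices $\gamma P_V\gamma^\top$ and $P_{\gamma V}$ are positive semidefinite with the same range. The two arguments on the right are therefore within constant factors of $\Sigma_{\gamma V}$ and $\varepsilon^2\mathrm{Id}$, uniformly in $\varepsilon$. By (A.3), $\Phi_\varepsilon(V)-\Phi_\varepsilon(\gamma V)\to0$. This proves (P1). ∎
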